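# A direct proof of the conflict between subadditivity and robustness of risk estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to estimate the risk of a portfolio is to average the quantiles of a sample against a weight density $\phi$. Take $\phi\in L^q(0,1)$ with $1<q\le\infty$, and independent, identically distributed data with a finite moment of the conjugate order $p$. Cont, Deguest and Scandolo showed that this estimator is qualitatively robust exactly when $\phi$ vanishes near $0$ and $1$, which rules out the subadditive members of the class. Their argument combines a version of Hampel's theorem, Huber's continuity theorem for L-functionals and van Zwet's strong law. We give a short proof that uses none of these results and no law of large numbers. Sufficiency follows from the inequalities of Hölder and Markov, for all sample sizes at once. Necessity follows from one explicit perturbation at a fixed sample size. The original hypothesis on the discontinuities of $\phi$ is not needed.

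Keywords: qualitative robustness, spectral risk measures, L-estimators, quantile coupling, expected shortfall.

## Contents

1. Introduction
2. Risk measures and their estimators
3. Qualitative robustness of historical risk estimators
4. Examples and extensions
5. Discussion

## 1 Introduction

The risk figure reported for a portfolio is computed from data whose distribution is only approximately known. One would like a small error in that distribution to have a small effect on the law of the reported figure, even in large samples. This is Hampel's requirement of *qualitative robustness* [3]. Cont, Deguest and Scandolo [2] brought it to risk measurement and found that it is at odds with subadditivity. Their main result [2, Proposition 4 and Corollary 2] concerns averages of sample quantiles against a density in $L^q$, $q>1$. Such an average is robust if and only if it discards both tails, whereas a subadditive one must give weight to the worst losses.

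The proof in [2] passes through the large-sample limit of the estimator and has three ingredients:

- van Zwet's strong law [10] identifies the limit;
- a version of Hampel's theorem and its converse equates robustness with weak continuity of the limit;
- a theorem of Huber [4] decides when the limit is weakly continuous.

The later treatments known to us keep this division into consistency and continuity. The link between continuity and robustness was generalized by Mizera [6], Krätschmer, Schied and Zähle [5] and Zähle [14], and the continuity theorem by Wang, Wei and Willmot [11]. You and Liu [13] use a similar scheme for trimmed regression.

We show that the passage to the limit can be dropped. We generate both samples from the same uniform variables and compare the two estimates directly. If the weight discards the tails, the estimates can differ appreciably only when one of two sample averages is large, and the expectations of these averages do not depend on the sample size. If the weight reaches a tail, a single displaced observation carries the estimate arbitrarily far.

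The tools are classical. Comparing sampling laws through a coupling is familiar from Bickel and Freedman [1]. Hölder's inequality is the usual way to bound a spectral risk measure by a Wasserstein distance; see Pichler [8]. The trimmed distance in our estimate is that of Munk and Czado [7], and the quantile form of a Lévy neighborhood is used by Huber [4].

The closest finite-sample work we know is that of Wang, Xu and Ma [12]. They bound the distance between the laws of two risk estimates by a Fortet–Mourier distance between the data distributions. That distance is not controlled by the Prohorov distance, so their bounds do not directly give the result of [2]. On the negative side, sending a small mass to infinity is the idea behind the breakdown point [3]. Shapiro and Li [9] use it in a short proof that the *value* of a distribution-based coherent risk measure is unstable, without treating the laws of its estimators. Our contribution is to arrange these tools into a proof of the full equivalence that requires no consistency result.

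Section 2 gives the definitions and Section 3 the theorem with its complete proof. Section 4 collects further consequences, none of which is used in that proof. Section 5 compares the argument with the earlier one.

## 2 Risk measures and their estimators

### 2.1 Notations

Let $\mathcal D$ be the set of distribution functions on $\mathbb R$, identified with their laws, and let $\mathcal D_p$ consist of those with a finite $p$-th moment. The Prohorov and Lévy distances are

$$
\begin{aligned}
d_P(F,G)&=\inf\{\varepsilon>0: F(B)\le G(B^\varepsilon)+\varepsilon\ \text{ for all Borel sets } B\},\\
d_L(F,G)&=\inf\{\varepsilon>0: F(x)\le G(x+\varepsilon)+\varepsilon,\ \ G(x)\le F(x+\varepsilon)+\varepsilon\ \text{ for all } x\},
\end{aligned}
$$

where $B^\varepsilon$ is the closed $\varepsilon$-neighborhood of $B$. The definitions give $d_L\le d_P$ and, for $X\sim F$ and $Y\sim G$,

$$
\mathbb P(|X-Y|>\varepsilon)\le\varepsilon\quad\Longrightarrow\quad d_P(F,G)\le\varepsilon, \tag{1}
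$$

$$
d_L(F,G)\ge F(x)-G(x+1)\qquad\text{for all }x\in\mathbb R. \tag{2}
$$

The quantile function $Q_F(u)=\inf\{x:F(x)\ge u\}$ is nondecreasing on $(0,1)$, and $Q_F(U)\sim F$ when $U$ is uniform.

If $d_L(F,G)\le\delta$ and $\delta<u<1-\delta$, then

$$
|Q_F(u)-Q_G(u)|\le\omega_\delta(u):=Q_F(u+\delta)-Q_F(u-\delta)+\delta. \tag{3}
$$

Indeed, at $x=Q_F(u+\delta)$ we have $u+\delta\le F(x)\le G(x+\delta)+\delta$, so $Q_G(u)\le Q_F(u+\delta)+\delta$. Symmetrically, $Q_F(u-\delta)\le Q_G(u)+\delta$.

### 2.2 Historical risk estimators

Random variables represent gains, so losses are negative. A probability density $\phi$ on $(0,1)$ defines the risk measure

$$
\rho_\phi(F)=-\int_0^1Q_F(u)\,\phi(u)\,du .
$$

We write $\operatorname{supp}(\phi)$ for the closed support in $[0,1]$ of the measure $\phi(u)\,du$. The subadditive members of this class are the *spectral* risk measures, those with a nonincreasing $\phi$ (see [2, Section 2.3]). Expected shortfall at level $a$ is the case $\phi=a^{-1}\mathbf 1_{(0,a)}$.

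The *historical estimator* evaluates $\rho_\phi$ at the empirical distribution of the data. In terms of the order statistics $x_{(1)}\le\dots\le x_{(n)}$ of $\mathbf x\in\mathbb R^n$,

$$
\widehat\rho_\phi(\mathbf x)=-\sum_{i=1}^n w_{n,i}\,x_{(i)},\qquad w_{n,i}=\int_{(i-1)/n}^{i/n}\phi(u)\,du .
$$

### 2.3 $\mathcal C$-robustness

Let $\mathcal L_n(\widehat\rho,F)$ be the law of an estimator $\widehat\rho$ computed from $n$ independent observations with distribution $F$.

**Definition 1** ([2, Definition 6])**.** Let $F\in\mathcal C\subseteq\mathcal D$. The estimator $\widehat\rho$ is *$\mathcal C$-robust at $F$* if each $\varepsilon>0$ admits $\delta>0$ and $n_0\ge1$ such that

$$
d_P\big(\mathcal L_n(\widehat\rho,F),\mathcal L_n(\widehat\rho,G)\big)\le\varepsilon
$$

whenever $n\ge n_0$, $G\in\mathcal C$ and $d_P(F,G)\le\delta$.

## 3 Qualitative robustness of historical risk estimators

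### 3.1 Characterization of the robust weights

The following is [2, Proposition 4], without its assumption that $\phi$ and $Q_F$ have no common discontinuity.

**Theorem 1.** *Let $\phi\in L^q(0,1)$ be a probability density, where $q\in(1,\infty]$ and $1/p+1/q=1$, and let $F\in\mathcal D_p$. Then $\widehat\rho_\phi$ is $\mathcal D_p$-robust at $F$ if and only if*

$$
\operatorname{supp}(\phi)\subseteq[\alpha,1-\alpha]\quad\text{for some }\alpha>0 .
$$

*The same holds with $d_L$ in place of $d_P$ in Definition 1.*

*Proof.* Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. A nondecreasing map preserves the order of a sample. Hence, for every $G\in\mathcal D$,

$$
R_n(G):=-\sum_{i=1}^n w_{n,i}\,Q_G(U_{(i)})\quad\text{has law}\quad\mathcal L_n(\widehat\rho_\phi,G).
$$

*Sufficiency.* Given $\varepsilon\in(0,1)$, put $t=\alpha\varepsilon/4$ and $I=[t,1-t]$. Let $h=|Q_F-Q_G|\,\mathbf 1_I$, and let $N$ count the $U_j$ outside $I$.

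If $w_{n,i}>0$, then both $i$ and $n-i+1$ exceed $\alpha n$, so $U_{(i)}\notin I$ would force $N>\alpha n$. On the event $\{N\le\alpha n\}$, Hölder's inequality therefore gives

$$
|R_n(F)-R_n(G)|\le\int_0^1\phi(u)\,h\big(U_{(\lceil nu\rceil)}\big)\,du\le\|\phi\|_q\Big(\frac1n\sum_{j=1}^n h(U_j)^p\Big)^{1/p}. \tag{4}
$$

Applying Markov's inequality to $N$ and to the last sum, we get

$$
\mathbb P\big(|R_n(F)-R_n(G)|>\varepsilon\big)\le\frac{2t}{\alpha}+\frac{\|\phi\|_q^p}{\varepsilon^p}\int_t^{1-t}|Q_F-Q_G|^p\,du. \tag{5}
$$

The right side does not depend on $n$, and its first term is $\varepsilon/2$. If $d_L(F,G)\le\delta\le t/2$, then by (3) the integral is at most $\int_I\omega_\delta^p$. This tends to $0$ with $\delta$ by bounded convergence, since $Q_F$ is bounded on $[t/2,1-t/2]$ and continuous outside a countable set. So for some $\delta>0$ the right side of (5) is at most $\varepsilon$ whenever $d_L(F,G)\le\delta$. By (1), the estimator is robust, with $n_0=1$.

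*Necessity.* If the support condition fails, then $\operatorname{supp}(\phi)$ contains $0$ or $1$. Suppose it contains $0$, so that $w_{n,1}>0$ for every $n$. For $\delta\in(0,1)$ and $K>0$ set

$$
Y_j=Q_F(U_j)-K\,\mathbf 1_{\{U_j\le\delta\}}. \tag{6}
$$

These variables are independent with a common law $G_K\in\mathcal D_p$, and $d_P(F,G_K)\le\delta$ by (1). As $Y_j$ is a nondecreasing function of $U_j$,

$$
\widehat\rho_\phi(\mathbf Y)=R_n(F)+K\sum_{i=1}^n w_{n,i}\,\mathbf 1_{\{U_{(i)}\le\delta\}}. \tag{7}
$$

Keep $n$ fixed and let $K\to\infty$. Then $\widehat\rho_\phi(\mathbf Y)\to+\infty$ on the event $\{U_{(1)}\le\delta\}$, so for every $x$

$$
\limsup_{K\to\infty}\mathbb P\big(\widehat\rho_\phi(\mathbf Y)\le x+1\big)\le(1-\delta)^n .
$$

Using (2) and then letting $x\to\infty$, we obtain

$$
\liminf_{K\to\infty}d_L\big(\mathcal L_n(\widehat\rho_\phi,F),\mathcal L_n(\widehat\rho_\phi,G_K)\big)\ge1-(1-\delta)^n. \tag{8}
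$$

Whatever $\delta$ and $n_0$ are, the right side exceeds $1/2$ for some $n\ge n_0$. Thus Definition 1 fails for $\varepsilon=1/2$.

If the support contains $1$, take $Y_j=Q_F(U_j)+K\mathbf 1_{\{U_j>1-\delta\}}$ instead. The estimate then tends to $-\infty$ on $\{U_{(n)}>1-\delta\}$, and (8) follows from (2) with the two laws exchanged and $x\to-\infty$.

Since $d_L\le d_P$, both halves of the proof apply to either distance. □

### 3.2 Expected shortfall and spectral risk measures

We recover [2, Corollary 2] and the extension stated after it.

**Corollary 1** (Conflict between subadditivity and robustness)**.** *Let $p,q$ be as in Theorem 1. The historical estimator of a spectral risk measure with weight in $L^q$ is not $\mathcal D_p$-robust at any $F\in\mathcal D_p$. The same is true of a maximum of finitely many such estimators. In particular, historical expected shortfall is not $\mathcal D_1$-robust at any $F\in\mathcal D_1$.*

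*Proof.* A nonincreasing density has $0$ in its support. A maximum dominates each of its terms, so it also tends to $+\infty$ on $\{U_{(1)}\le\delta\}$ under (6). That is all the derivation of (8) requires. □

## 4 Examples and extensions

### 4.1 An explicit bound for trimmed estimators

The proof of sufficiency uses no moment of $F$ or $G$. Under the support condition it therefore gives $\mathcal D$-robustness at every $F\in\mathcal D$. Nor does (5) use independence. It holds for the samples $(Q_F(U_j))$ and $(Q_G(U_j))$ built from any one vector $(U_1,\dots,U_n)$ with uniform marginals. The constants can also be computed.

**Example 4.1** (Weighted Value at Risk)**.** Let $\phi$ be uniform on $[\alpha_1,\alpha_2]\subset(0,1)$, as in the robust substitute for expected shortfall proposed in [2]. Take $p=1$ and $\alpha=\min(\alpha_1,1-\alpha_2)$. For $F\in\mathcal D$ and $\varepsilon\in(0,1)$, put $t=\alpha\varepsilon/4$ and $L=Q_F(1-t/2)-Q_F(t/2)$. If $\delta\le t/2$, then

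$$
\int_t^{1-t}\omega_\delta\le\delta+\int_{1-t-\delta}^{1-t+\delta}Q_F-\int_{t-\delta}^{t+\delta}Q_F\le(1+2L)\,\delta .
$$

By (5), Definition 1 holds with $\mathcal C=\mathcal D$, $n_0=1$ and

$$
\delta=\min\Big\{\frac t2,\ \frac{(\alpha_2-\alpha_1)\,\varepsilon^2}{2+4L}\Big\}.
$$

### 4.2 One perturbation for all large samples

In (8) the size of the perturbation is chosen after $n$, as Definition 1 permits. Robustness still fails if $n_0$ is allowed to depend on $G$.

**Proposition 1.** *In the setting of Theorem 1, suppose that the support condition fails. For any $\delta,\eta\in(0,1)$ there is $G\in\mathcal D_p$ with $d_P(F,G)\le\delta$ and*

$$
d_L\big(\mathcal L_n(\widehat\rho_\phi,F),\mathcal L_n(\widehat\rho_\phi,G)\big)\ge1-2\eta-\frac4{n\delta}\qquad\text{for all }n\ge1 .
$$

*Proof.* We treat $0\in\operatorname{supp}(\phi)$, the other case being symmetric. The second inequality in (4), with $h=|Q_F|$, gives $\mathbb E|R_n(F)|^p\le\|\phi\|_q^p\int_0^1|Q_F|^p<\infty$. So there is $M$ with $\mathbb P(|R_n(F)|>M)\le\eta$ for all $n$. Take $G=G_K$, where $K\int_0^{\delta/2}\phi>2M+1$.

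By Chebyshev's inequality, at least $n\delta/2$ of the $U_j$ lie in $(0,\delta]$, except with probability at most $4/(n\delta)$. When they do, the sum in (7) is at least $\int_0^{\delta/2}\phi$. Hence $\mathbb P(\widehat\rho_\phi(\mathbf Y)\le M+1)\le\eta+4/(n\delta)$. Apply (2) at $x=M$. □

### 4.3 General subadditive estimators

The conflict extends beyond the spectral class. For distribution-based convex risk measures this is known; see [5, Proposition 2.14]. Perturbation (6), combined with the standard device of averaging over permutations, derives the conflict from subadditivity with no representation theorem.

**Proposition 2.** *Suppose that on each $\mathbb R^n$ the estimator $\widehat\rho$ is Borel, invariant under permutations and subadditive, and that $\widehat\rho(\mathbf x+c\mathbf 1)=\widehat\rho(\mathbf x)-c$ for all $c\in\mathbb R$. Then, for $1\le p<\infty$, it is not $\mathcal D_p$-robust at any $F\in\mathcal D_p$.*

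*Proof.* The $n$ cyclic shifts of $\mathbf x$ add up to $(\sum_jx_j)\mathbf 1$. Therefore

$$
n\,\widehat\rho(\mathbf x)\ge\widehat\rho(\mathbf 0)-\sum_jx_j .
$$

Under (6) it follows that $\widehat\rho(\mathbf Y)\to+\infty$ on $\{U_{(1)}\le\delta\}$ as $K\to\infty$. So (8) holds for $\widehat\rho$. □

### 4.4 Historical Value at Risk and weights with atoms

Value at Risk corresponds to a point mass and falls outside Theorem 1. For a probability measure $m$ on $(0,1)$, the historical estimator is

$$
\widehat\rho_m(\mathbf x)=-\int x_{(\lfloor nu\rfloor+1)}\,m(du).
$$

The same coupling covers this case, and with it [2, Proposition 3]. Here, and only here, we use the Glivenko–Cantelli theorem, in the manner of the classical argument [3, 4].

**Proposition 3.** *Let $F\in\mathcal D_p$, $1\le p<\infty$, and suppose that $Q_F$ is continuous at each atom of $m$. Then $\widehat\rho_m$ is $\mathcal D_p$-robust at $F$ if and only if $m$ is carried by $[\alpha,1-\alpha]$ for some $\alpha>0$. The same holds with $\mathcal D$ in place of $\mathcal D_p$.*

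*Proof.* Necessity is proved as in Theorem 1, with $w_{n,i}=m([\frac{i-1}n,\frac in))$.

For sufficiency, fix $\varepsilon>0$. The discontinuities of $Q_F$ form a countable set containing no atom of $m$, hence an $m$-null set. Bounded convergence gives $\delta<\alpha/2$ with $\int\omega_{2\delta}\,dm\le\varepsilon$.

Put $V_n(u)=U_{(\lfloor nu\rfloor+1)}$. The quantity $\sup_u|V_n(u)-u|$ is at most the uniform distance between the empirical distribution function of the $U_j$ and the identity on $(0,1)$. By the Glivenko–Cantelli theorem there is $n_0$ such that, for $n\ge n_0$, it is at most $\delta$ with probability at least $1-\varepsilon$. On that event, if $d_L(F,G)\le\delta$, then (3) shows that the two coupled estimates differ by at most

$$
\int\omega_\delta(V_n(u))\,m(du)\le\int\omega_{2\delta}\,dm\le\varepsilon .
$$

Conclude by (1). □

## 5 Discussion

### 5.1 Summary of the argument

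Table 1 lists what each direction of Theorem 1 rests on.

| Direction | Proof in [2] | Proof in Section 3 |
| --- | --- | --- |
| Sufficiency | Consistency, Hampel's theorem, Huber's continuity criterion | Hölder, Markov and bounded convergence, through (5) |
| Necessity | van Zwet's strong law, converse of Hampel's theorem, Huber's discontinuity criterion | Identity (7) at a fixed sample size |

Table 1: Ingredients of the two proofs.

The results in the middle column are not reproved in another form. The proof of Theorem 1 never evaluates $\rho_\phi(F)$ and never shows that the estimator converges. Inequality (5) remains true when all observations are copies of a single draw, where consistency generally fails.

### 5.2 The role of uniformity

Definition 1 asks for one $n_0$ that serves a whole neighborhood of $F$. Consistency at each $G$, as used in [2, equation (19)], yields a threshold that depends on $G$. The usual remedy is a uniform Glivenko–Cantelli property, with a separate argument if small samples are also to be covered [14]. In (5) this question does not arise, because $n$ is absent from the bound.

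Hampel-type theorems remain the appropriate tool for general functionals, and we have not revisited the parametric estimators or the sensitivity functions of [2]. For the conflict between subadditivity and robustness, a comparison of two samples of the same size is enough.
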